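\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\cH}{\check H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{conv}

\begin{document}

\title{Geodesics and the Shape of Preimages of Relaxed One-Sided Lipschitz
Mappings with Negative Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which sets can be preimages of points under upper
semicontinuous relaxed one-sided Lipschitz mappings $F$ with a negative
constant $\ell$. We prove that a compact polyhedron of dimension at most two is
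homeomorphic to such a preimage, in a Euclidean space of any dimension, if and
only if it is collapsible. Thus the dunce hat and Bing's house never occur,
although they are contractible. The obstruction comes from a notion of geodesic
that every preimage carries and from a sharp bound on the length of geodesics.
The same approach gives two results in all dimensions. Any two points of
$F^{-1}(y)$ are joined within this set by a path of length at most
$|\ell|^{-1}\sup_{x\in F^{-1}(y)}\diam F(x)$. Moreover, the local cohomology of
a preimage is given by an explicit cone; for continuous $F$ and $y\in F(x)$,
the sets $F^{-1}(y)\setminus\{x\}$ and $F(x)\setminus\{y\}$ have the same
cohomology.
\end{abstract}

\noindent\textbf{Keywords:} relaxed one-sided Lipschitz property, preimages,
geodesics, collapsibility, local cohomology\\
\noindent\textbf{MSC codes:} 49J53, 47H04, 54C60, 57Q10

\section{Introduction}

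The {\em relaxed one-sided Lipschitz property}, due to Donchev \cite{Don}, is a
basic stability condition for differential inclusions and their
discretizations; see, e.g., \cite{DF,BR10,MT}. For a single-valued mapping with
a negative constant it says that $-F$ is strongly monotone, so that the
equation $F(x)=\bar y$ has at most one solution. For a set-valued mapping, the
solutions of $\bar y\in F(x)$ form a compact set $F^{-1}(\bar y)$, which need
not be convex \cite[Example~12]{Rie}. Every step of the implicit Euler scheme
of \cite{BR10} produces a set of this kind.

Beyn and Rieger \cite{BR} localized one point of a preimage and asked in their
Remark~4 whether preimages are connected. Rieger and Weth
\cite[Theorem~14]{RW} gave a bound for the diameter of a preimage. They also
proved path connectedness when $F$ is parameterized over a path connected space
by one-sided Lipschitz functions \cite[Proposition~15]{RW}. If $F$ is a
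convex-valued contraction minus the identity, then its preimages are absolute
retracts by a theorem of Ricceri \cite{Ric}. Our starting point is the paper of
Eberhard, Mordukhovich and Rieger \cite{EMR}, who represented the entire
preimage as an intersection of unions of balls and singled out its regularity
and topology as open problems.

Ricceri's theorem suggests that contractibility might be the only topological
restriction on a polyhedral preimage. We show that this is false, and we find
the correct condition up to dimension two: {\em a compact polyhedron of
dimension at most two is homeomorphic to a preimage if and only if it is
collapsible} (Theorem~\ref{main}). The main point is necessity. It is proved
for arbitrary upper semicontinuous mappings and arbitrary, possibly wild,
embeddings, without using any one-sided Lipschitz selection or parameterization
of $F$.

To this end we show that $F$ equips its preimages with {\em geodesics}, whose
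length is at most the diameter bound of \cite{RW} (Theorem~\ref{length}). In a
two-dimensional complex without free edges a geodesic could be prolonged to any
length, which gives the obstruction. Two further results hold for all preimages
in all dimensions: the diameter bound of \cite{RW} remains true, with the same
constant, for the {\em path metric} of the preimage (Theorem~\ref{paths}), and
the local cohomology of a preimage is given by an {\em explicit formula}
(Theorem~\ref{local}).

The link between prolonging geodesics and the absence of free faces is borrowed
from the theory of nonpositively curved complexes \cite[Chapter~II.5]{BH}.
Collapsibility has been derived from metric conditions by Isbell \cite{Isb} and
White \cite{Whi} in dimension two, and by Adiprasito and Benedetti \cite{AB}.
Our geodesics, however, do not come from a metric, and we use no uniqueness or
minimality of them. Our proof of sufficiency builds a convex structure along a
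collapsing sequence, a strategy familiar from \cite{MaiTang,vdV}.

Section~\ref{prel} collects definitions and tools. Section~\ref{geo} introduces
geodesics and bounds their length. Section~\ref{loc} derives the local formula,
and Section~\ref{obs} the obstruction. Section~\ref{cla} completes the
classification, and Section~\ref{conc} states what remains open.

\section{Preliminaries}\label{prel}

The Euclidean norm and inner product are denoted by $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$, and $\CC(\R^d)$ stands for the nonempty convex and
compact subsets of $\R^d$. For $F:\R^d\to\CC(\R^d)$ we write
$F^{-1}(\bar y)=\{x\in\R^d:\bar y\in F(x)\}$.

\begin{definition}[relaxed one-sided Lipschitz property]
A mapping $F:\R^d\to\CC(\R^d)$ is {\sc $\ell$-relaxed one-sided Lipschitz} if,
given $x,x'\in\R^d$ and $y\in F(x)$, one can find $y'\in F(x')$ with
\[\langle y'-y,x'-x\rangle\le\ell\|x'-x\|^2.\]
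We call $F$ {\sc admissible} if it is upper semicontinuous and has this
property with some $\ell<0$. A {\sc preimage} is a set $F^{-1}(\bar y)$ with $F$
admissible.
\end{definition}

We need the following part of \cite[Theorem~1]{BR}.

\begin{theorem}[solvability]\label{solv}
Every preimage is nonempty and closed.
\end{theorem}

All simplicial complexes below are finite. A simplex is {\em free} if it is a
proper face of exactly one simplex, and removing these two simplices is an
{\em elementary collapse}. A compact polyhedron is {\em collapsible} if some
triangulation of it can be reduced to a vertex by elementary collapses. We
refer to \cite{RS} for basic facts on piecewise linear (PL) maps. A
{\em $k$-cell} $E$ is a homeomorphic image of the closed unit ball of $\R^k$,
and $\partial E$ is the image of the unit sphere.

We write $\cH^*$ for \v Cech cohomology and $\tilde H_*$ for reduced singular
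homology, with coefficients in an arbitrary fixed field. Besides the
Mayer--Vietoris sequence for compact sets, we use three standard facts.
\begin{itemize}
\item[(T1)] For compact $K\subset\R^d$ there are isomorphisms
$\cH^j(K)\cong\tilde H_{d-j-1}(\R^d\setminus K)$, natural with respect to
inclusions (Alexander duality, \cite[Section~6.2]{Spa}).
\item[(T2)] If $X$ is a compact metric space of covering dimension
$\dim X\le k$ and $A\subset X$ is closed, then the restriction
$\cH^k(X)\to\cH^k(A)$ is onto \cite[Chapter~VIII]{HW}.
\item[(T3)] Let a metric space $X$ be the union of compact sets $K_n$, each
lying in the interior of the next. If the restrictions
$\cH^*(K_{n+1})\to\cH^*(K_n)$ have finite rank, then
$\cH^*(X)=\varprojlim\cH^*(K_n)$ (the Mittag-Leffler argument, see
\cite[Section~2.7]{KS}).
\end{itemize}

\section{Geodesics in preimages}\label{geo}

In Sections~\ref{geo}--\ref{obs} we fix an admissible mapping $F$ with constant
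$\ell<0$ and a point $\bar y$, and we put
\[S=F^{-1}(\bar y),\qquad D=\frac1{|\ell|}\sup_{x\in S}\diam F(x),\qquad
h(x,v)=\frac1{|\ell|}\max_{y\in F(x)}\langle y-\bar y,v\rangle.\]
Then $x\in S$ if and only if $h(x,\cdot)\ge0$. The function $h$ is upper
semicontinuous and sublinear in $v$. Since $F$ is bounded on bounded sets, $h$
is Lipschitz in $v$, uniformly for bounded $x$. Its lower semicontinuous
envelope is therefore
\[h_*(x,v)=\lim_{r\downarrow0}\ \inf_{\|x'-x\|\le r}h(x',v)\le h(x,v).\]
Our basic objects are the cones
\[N(x)=\{v\in\R^d:h_*(x,v)\le0\},\qquad x\in\R^d.\]
The mapping $N$ has a closed graph. If $F$ is continuous and $x\in S$, then
$N(x)$ is the normal cone to $F(x)$ at $\bar y$. In general $N(x)$ need not be
convex.

\begin{lemma}[decay of the support function]\label{decay}
For all $x,e\in\R^d$ we have
\begin{equation}\label{rosl}
h(x+e,e)\le h_*(x,e)-\|e\|^2.
\end{equation}
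In particular, $x+v\notin S$ whenever $0\ne v\in N(x)$. Moreover, $h(z,z)<0$
for large $\|z\|$, the set $S$ is compact, and $D<\infty$.
\end{lemma}

\begin{proof}
Take $x_n\to x$ with $h(x_n,e)\to h_*(x,e)$ and put $e_n=x+e-x_n$. For every
$y\in F(x+e)$ there is $y'\in F(x_n)$ with
$\langle y,e_n\rangle\le\langle y',e_n\rangle+\ell\|e_n\|^2$. Thus
$h(x+e,e_n)\le h(x_n,e_n)-\|e_n\|^2$, and \eqref{rosl} follows in the limit.
The other claims follow by taking $e=v$ and $(x,e)=(0,z)$.
\end{proof}

\begin{lemma}[repelling field]\label{field}
For every $\bar x\in S$ there is a continuous map $u:\R^d\to\R^d$ with $u=0$ on
$S$ and $h(z,u(z))<0$ for $z\notin S$ such that the maps
\[T_t(z)=z+tu(z),\qquad t\ge0,\]
send each of the sets $\R^d\setminus S$ and $\bar x+N(\bar x)$ into itself.
\end{lemma}

\begin{proof}
Let $U=\R^d\setminus S$. By Lemma~\ref{decay}, the set
$A=(\bar x+N(\bar x))\setminus\{\bar x\}$ is a relatively closed subset of $U$
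and lies in the open set $U_0=\{z:h(z,z-\bar x)<0\}\subset U$. On $U_0$ take
the field $z-\bar x$. Every point of $U\setminus A$ has a neighborhood in
$U\setminus A$ on which $h(\cdot,v)<0$ for some constant vector $v$. A
partition of unity combines these fields into a continuous field $w$ on $U$.
Sublinearity gives $h(z,w(z))<0$, and $w(z)=z-\bar x$ on $A$. Put
$u(z)=\dist(z,S)w(z)/\|w(z)\|$ on $U$ and $u=0$ on $S$. The set
$\bar x+N(\bar x)$ is invariant by construction. The set $U$ is invariant by
Lemma~\ref{decay}, since $tu(z)\in N(z)$.
\end{proof}

A geodesic on a submanifold is a curve whose acceleration is normal. We use a
discrete version of this condition, with $N(x)$ in place of the normal space.

\begin{definition}[geodesic chains]
A sequence $x_0,\dots,x_n$ in $S$ with distinct consecutive terms is a
{\sc geodesic chain} if there are $\lambda_i>0$ with
\[(x_{i+1}-x_i)+\lambda_i(x_{i-1}-x_i)\in N(x_i),\qquad 0<i<n.\]
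Its {\sc length} is $\sum_{i=1}^n\|x_i-x_{i-1}\|$.
\end{definition}

For $p,x\in S$ we measure how far $F(x)$ extends forward and backward in the
direction from $p$ to $x$ by
\[a(p,x)=h(x,x-p),\qquad b(p,x)=h_*(x,p-x).\]
Since $x,p\in S$, inequality \eqref{rosl} with $e=p-x$ and the definition of
$D$ give
\begin{equation}\label{ab}
a(p,x)\ge0,\quad b(p,x)\ge\|x-p\|^2,\quad a(p,x)+b(p,x)\le D\|x-p\|.
\end{equation}
The next lemma is the key estimate. It bounds $a$ from above and $b$ from
below with the {\em same} factor $\lambda$.

\begin{lemma}[three-point estimate]\label{three}
Let $p,x,p'\in S$ and $\lambda>0$ satisfy $(p'-x)+\lambda(p-x)\in N(x)$. Then
\[a(x,p')\le\lambda a(p,x)-\|p'-x\|^2,\qquad
b(x,p')\ge\lambda b(p,x)+\|p'-x\|^2.\]
\end{lemma}

\begin{proof}
Put $e=x-p$, $e'=p'-x$ and $v=e'-\lambda e$. Choose $x_n\to x$ with
$\lim h(x_n,v)\le0$. By sublinearity,
\[h(x_n,e')\le h(x_n,v)+\lambda h(x_n,e),\qquad
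\lambda h(x_n,-e)\le h(x_n,v)+h(x_n,-e').\]
Passing to the limit and using upper semicontinuity, we get
\[h_*(x,e')\le\lambda a(p,x),\qquad \lambda b(p,x)\le h(x,-e').\]
It remains to apply \eqref{rosl} twice:
\[a(x,p')\le h_*(x,e')-\|e'\|^2,\qquad
h(x,-e')\le b(x,p')-\|e'\|^2.\qedhere\]
\end{proof}

\begin{lemma}[boundary value problem]\label{bvp}
For any $p,p'\in S$ and $n\ge2$ there are $x_0,\dots,x_n\in S$ with $x_0=p$,
$x_n=p'$ and $x_{i+1}-2x_i+x_{i-1}\in N(x_i)$ for $0<i<n$.
\end{lemma}

\begin{proof}
Let $B\supset S$ be a closed ball centered at the origin with $h(z,z)<0$ on its
boundary, let $\Pi$ be the projection onto $B$, and take $u$ from
Lemma~\ref{field}. Fix $x_0=p$, $x_n=p'$ and write
$m_i=\frac12(x_{i-1}+x_{i+1})$. For each $k\in\mathbb N$, Brouwer's theorem on
$B^{n-1}$ provides a solution of
\[x_i=\Pi\big(m_i-ku(x_i)\big),\qquad 0<i<n.\]
Then $m_i-x_i=ku(x_i)+\mu_ix_i$, where $\mu_i\ge0$, and $\mu_i=0$ unless $x_i$
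lies on the boundary of $B$. Hence
\[h(x_i,m_i-x_i)\le k\,h(x_i,u(x_i))\le0.\]
Let $k\to\infty$ along a subsequence on which the solutions converge. The
left-hand side is bounded, so $h(x_i,u(x_i))\to0$. By upper semicontinuity the
limit points satisfy $h(x_i,u(x_i))\ge0$ and thus belong to $S$. The inclusions
$m_i-x_i\in N(x_i)$ persist because $N$ has a closed graph.
\end{proof}

We can now prove the two main results of this section.

\begin{theorem}[length of geodesics]\label{length}
Every geodesic chain has length at most $D$.
\end{theorem}

\begin{proof}
Write $r_i=\|x_i-x_{i-1}\|>0$, $a_i=a(x_{i-1},x_i)$, $b_i=b(x_{i-1},x_i)$ and
$q_i=a_i/(a_i+b_i)$. By \eqref{ab} we have $D>0$, $q_n\ge0$ and
$q_1\le1-r_1/D$. The quotient $\alpha/(\alpha+\beta)$ is nondecreasing in
$\alpha\ge0$ and nonincreasing in $\beta>0$. Therefore Lemma~\ref{three} and
\eqref{ab} yield
\[q_i=\frac{\lambda_ia_i}{\lambda_ia_i+\lambda_ib_i}
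\ge\frac{a_{i+1}+r_{i+1}^2}{a_{i+1}+b_{i+1}}\ge q_{i+1}+\frac{r_{i+1}}D.\]
Summation gives $r_1+\dots+r_n\le D$.
\end{proof}

\begin{theorem}[sharp bound for the path metric]\label{paths}
Any two points of $F^{-1}(\bar y)$ are joined by a path in $F^{-1}(\bar y)$ of
length at most
\[\frac1{|\ell|}\sup_{x\in F^{-1}(\bar y)}\diam F(x).\]
\end{theorem}

\begin{proof}
Take $x_0,\dots,x_n$ from Lemma~\ref{bvp} and define $r_i,a_i,b_i$ as above.
Summing the estimates of Lemma~\ref{three} with $\lambda=1$ and using
\eqref{ab}, we get $\sum_{i>j}r_i^2\le a_j$ and $\sum_{i\le j}r_i^2\le b_j$.
Thus $\mathcal E=\sum_ir_i^2$ satisfies $\mathcal E\le Dr_j$ for every $j$.
Choosing $j$ with $r_j^2\le\mathcal E/n$ gives $\mathcal E\le D^2/n$.

The polygonal path $\gamma_n$ with $\gamma_n(i/n)=x_i$ therefore satisfies
$\int_0^1\|\dot\gamma_n\|^2\le D^2$. So the paths $\gamma_n$ are equicontinuous
and have length at most $D$, and $\gamma_n$ stays within $D/\sqrt n$ of $S$. A
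subsequence converges uniformly to the required path.
\end{proof}

\begin{example}\rm
For $F(x)=C+\ell x$ with $C\in\CC(\R^d)$, the preimages have diameter $D$, so
both bounds are attained. For a curved preimage, identify $\R^2$ with
$\mathbb C$, fix $m>0$ and let
\[F(z)=\{1-z+i\beta(1+z):\ \beta\in[-m,m]\},\qquad \ell=-1,\quad\bar y=0.\]
Here $S$ is an arc of the unit circle of length $4\arctan m$, while $D=4m$. At
inner points of the arc we have $N(z)=\R(1+z)$. Thus $N(z)$ is in general not
orthogonal to $S$.
\end{example}

\section{Explicit formula for the local cohomology}\label{loc}

The cones $x+N(x)$, $x\in S$, resemble the fibers of a retraction onto $S$,
except that they may intersect. The next lemma shows that they nevertheless
induce a map in cohomology. For compact $P\subset\R^d$ consider the compact set
\[\pi(P)=\{x\in S:\ (x+N(x))\cap P\ne\emptyset\}\supset S\cap P.\]
Fix $\bar x\in S$ and the maps $T_t$ of Lemma~\ref{field}. We claim that
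\begin{equation}\label{limit}
z_n\to z,\quad t_n\to\infty,\quad T_{t_n}(z_n)\in P
\quad\Longrightarrow\quad z\in\pi(P).
\end{equation}
Indeed, the vectors $t_nu(z_n)\in N(z_n)$ are bounded. Hence $u(z)=0$, i.e.,
$z\in S$, and any cluster point $w$ of these vectors satisfies $w\in N(z)$ and
$z+w\in P$.

\begin{lemma}[transfer]\label{transfer}
Let $P$ and $Q$ be compact with $\pi(P)\subset Q\subset S$. There is a
degree-preserving linear map $\Theta:\cH^*(Q)\to\cH^*(P)$ with the following
properties.
\begin{itemize}
\item[\rm(a)] If $Z\subset S\cap P$ is compact, then
$(\Theta\omega)|_Z=\omega|_Z$ for all $\omega\in\cH^*(Q)$.
\item[\rm(b)] If a compact set $P'$ contains $Q$ and
$\bigcup_{t\ge0}T_t^{-1}(P)$, then $\Theta(\omega|_Q)=\omega|_P$ for all
$\omega\in\cH^*(P')$.
\end{itemize}
\end{lemma}

\begin{proof}
A singular chain $\eta$ in $\R^d\setminus Q$ has compact support. By
\eqref{limit}, the chain $T_t\eta$ avoids $P$ for all large $t$. Thus
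$[\eta]\mapsto[T_t\eta]$, with $t$ large, is a well-defined map
$\tilde H_*(\R^d\setminus Q)\to\tilde H_*(\R^d\setminus P)$. Let $\Theta$
correspond to it under (T1). The homotopy $T_t$ starts at the identity, fixes
$S$ pointwise and preserves $\R^d\setminus S$. Hence it preserves
$\R^d\setminus Z$, which proves (a). It keeps $\R^d\setminus P'$ within
$\R^d\setminus P$, which proves (b).
\end{proof}

Taking $Z=Q=S$ and $P=\co S$ in (a), we see that the identity of $\cH^*(S)$
factors through the cohomology of a point. Since $S\ne\emptyset$, this gives
\begin{equation}\label{acyclic}
\cH^*(S)\cong\cH^*(\text{point}).
\end{equation}

\begin{theorem}[local formula]\label{local}
For every $\bar x\in S$, the inclusion of $S\setminus\{\bar x\}$ into
$V=\R^d\setminus(\bar x+N(\bar x))$ induces an isomorphism in cohomology. Thus
\[\cH^*\big(F^{-1}(\bar y)\setminus\{\bar x\}\big)
\cong\cH^*\big(\R^d\setminus N(\bar x)\big).\]
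\end{theorem}

\begin{proof}
By Lemma~\ref{decay} we have $S\cap V=S\setminus\{\bar x\}$. Let $P\subset V$
be compact. Then $\bar x\notin\pi(P)$, so $\pi(P)\subset V$. We show that the
closure $\widehat P$ of $\bigcup_{t\ge0}T_t^{-1}(P)$ is a compact subset of
$V$.

If $w=tu(z)$ and $p=z+w\in P$, then sublinearity and \eqref{rosl} give
\[0\le-h(z,w)\le h(z,-w)\le h(p,-w)-\|w\|^2.\]
Hence $\widehat P$ is bounded. Now let $z_n\to z$ with $T_{t_n}(z_n)\in P$. If
$t_n\to\infty$, then $z\in\pi(P)\subset V$ by \eqref{limit}. Otherwise
$T_t(z)\in P$ for some $t$, and $z\in V$ by the invariance of
$\bar x+N(\bar x)$.

Consequently we can exhaust the open set $V$ by compact polyhedra $P_n$ such
that $\widehat P_n\cup\pi(P_n)$ lies in the interior of $P_{n+1}$. The sets
$Z_n=S\cap P_n$ exhaust $S\setminus\{\bar x\}$. By Lemma~\ref{transfer}, the
composition of any two consecutive arrows in
\[\cH^*(P_{n+1})\longrightarrow\cH^*(Z_{n+1})
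\stackrel{\Theta}{\longrightarrow}\cH^*(P_n)\longrightarrow\cH^*(Z_n)\]
is the restriction. So the restrictions in both inverse systems have finite
rank, and $\varprojlim\cH^*(P_n)\to\varprojlim\cH^*(Z_n)$ is an isomorphism.
Now apply (T3).
\end{proof}

For continuous mappings the formula becomes symmetric in images and preimages.

\begin{corollary}[reciprocity]\label{recip}
If $F$ is in addition continuous in the Hausdorff metric and
$\bar y\in F(\bar x)$, then
\[\cH^*\big(F^{-1}(\bar y)\setminus\{\bar x\}\big)
\cong\cH^*\big(F(\bar x)\setminus\{\bar y\}\big).\]
This is the cohomology of a sphere of dimension $\dim F(\bar x)-1$ if $\bar y$
lies in the relative interior of $F(\bar x)$, and that of a point otherwise.
\end{corollary}

\begin{proof}
Here $N=N(\bar x)$ is the normal cone to $F(\bar x)$ at $\bar y$. In the first
case $N$ is a subspace of codimension $k=\dim F(\bar x)$, and both
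$\R^d\setminus N$ and $F(\bar x)\setminus\{\bar y\}$ are homotopy equivalent to
the $(k-1)$-sphere, which is empty for $k=0$. In the second case there is
$v\in N$ with $-v\notin N$. Since $N$ is a convex cone, $\R^d\setminus N$ is
star-shaped about $-v$. The set $F(\bar x)\setminus\{\bar y\}$ is star-shaped
about any relative interior point of $F(\bar x)$.
\end{proof}

\section{Prolongation of geodesics}\label{obs}

We now show that a geodesic can always be prolonged across a cell of maximal
dimension. Together with Theorem~\ref{length}, this restricts the way in which
such cells can fit together.

\begin{lemma}[prolongation]\label{prolong}
Let $k\ge2$ and $\dim S\le k$. Let $E\subset S$ be a $k$-cell, let
$x\in E\setminus\partial E$, and let $p\in S\setminus\{x\}$. Then there is
$p'\in\partial E$ such that $p,x,p'$ is a geodesic chain.
\end{lemma}

\begin{proof}
Let $P$ be the union of the segments $[p,p']$ with $p'\in\partial E$. This set
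is compact and star-shaped. Suppose that $x\notin\pi(P)$. Identify $E$ with a
ball centered at $x$, take a smaller concentric closed ball $E_0$ disjoint from
$\pi(P)$, and let $A$ be the closed annulus between $\partial E_0$ and
$\partial E$. Put $Q=\pi(P)\cup A$.

By Lemma~\ref{transfer}(a), the restriction
$\cH^{k-1}(Q)\to\cH^{k-1}(\partial E)$ factors through $\cH^{k-1}(P)=0$. Since
$A\subset Q$ deformation retracts onto each of its boundary spheres, the
restriction $\cH^{k-1}(Q)\to\cH^{k-1}(\partial E_0)$ vanishes as well. We have
$Q\cap E_0=\partial E_0$, so the exact sequence
\[\cH^{k-1}(Q)\oplus\cH^{k-1}(E_0)\longrightarrow\cH^{k-1}(\partial E_0)
\longrightarrow\cH^k(Q\cup E_0)\]
shows that $\cH^k(Q\cup E_0)\ne0$. This contradicts (T2) and \eqref{acyclic}.

Hence $\theta p+(1-\theta)p'\in x+N(x)$ for some $p'\in\partial E$ and
$\theta\in[0,1]$. Lemma~\ref{decay} excludes $\theta=0$ and $\theta=1$.
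Therefore $(p'-x)+\lambda(p-x)\in N(x)$ with $\lambda=\theta/(1-\theta)>0$.
\end{proof}

\begin{theorem}[no immersed closed manifolds]\label{closed}
Let $k\ge2$ and $\dim S\le k$. Then there is no continuous locally injective
map from a nonempty compact $k$-manifold without boundary into $S$.
\end{theorem}

\begin{proof}
Let $Y$ be the image of such a map. By compactness there is $\delta>0$ such
that every $x\in Y$ lies in a $k$-cell $E\subset Y$ with
$\dist(x,\partial E)\ge\delta$. Starting from two distinct points of $Y$,
Lemma~\ref{prolong} lets us add any number of steps of length at least
$\delta$. This contradicts Theorem~\ref{length}.
\end{proof}

In a general complex without free faces such uniformly large cells need not
exist, and a chain might converge to a vertex with finite length. In dimension
two this can be prevented by a careful choice of the cells.

\begin{theorem}[obstruction in dimension two]\label{two}
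If $\dim S\le2$, then every simplicial complex that embeds topologically into
$S$ collapses to a complex of dimension at most one.
\end{theorem}

\begin{proof}
The complex has dimension at most two. Collapse it until no free simplex is
left, and suppose that some triangles remain. They form a complex $Y$ in which
every edge belongs to at least two triangles. We identify $Y$ with its image in
$S$. The link $L_o$ of each vertex $o$ of $Y$ is a graph in which all degrees
are at least two. Call a vertex of $L_o$ {\em cyclic} if it lies on a simple
cycle of $L_o$. Let $\beta_o:Y\to[0,1]$ be the barycentric coordinate of $o$,
and choose $\delta>0$ such that
\[|\beta_o(x)-\beta_o(x')|<\tfrac14\quad\text{for all }o
\text{ and all }x,x'\in Y\text{ with }\|x-x'\|<\delta.\]
To each point $x$ of the $1$-skeleton $Y^1$ we assign a $2$-cell
$E(x)\subset Y$ with $x\in E(x)\setminus\partial E(x)$ and
$\partial E(x)\subset Y^1$.

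Call $x$ {\em good} if it lies on an edge $oc$ such that $c$ is cyclic in $L_o$
and $\beta_o(x)\ge\frac14$. In this case let $E(x)$ be the cone with apex $o$
over a simple cycle of $L_o$ through $c$. Since $\beta_o=0$ on $\partial E(x)$,
we have $\dist(x,\partial E(x))\ge\delta$. All vertices of $Y$ are good,
because every link contains a cycle.

If $x$ is not good, then it is an inner point of an edge $oc$ with
$\beta_o(x)\ge\frac12$, and $c$ is not cyclic in $L_o$. Leave $c$ along two
different edges of $L_o$, and continue each walk without backtracking until it
first reaches a cyclic vertex. A walk without backtracking that repeats a
vertex runs through a simple cycle. Hence both walks stop, and together they
form a simple path $C$ with distinct cyclic endpoints $c',c''$ and with $c$ as
an inner vertex. Let $E(x)$ be the cone with apex $o$ over $C$. Its boundary
consists of $C$ and the edges $oc'$ and $oc''$. If $x'\in\partial E(x)$ and
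$\|x'-x\|<\delta$, then $\beta_o(x')>\frac14$. So $x'$ lies on $oc'$ or $oc''$
and is good.

Take distinct $x_0,x_1\in Y^1$ and use Lemma~\ref{prolong} to continue them to
an infinite geodesic chain with $x_{i+1}\in\partial E(x_i)$ for $i\ge1$. If
$i\ge1$ and $\|x_{i+1}-x_i\|<\delta$, then $x_{i+1}$ is good, and so
$\|x_{i+2}-x_{i+1}\|\ge\delta$. Thus the lengths of the initial parts of the
chain are unbounded, which contradicts Theorem~\ref{length}.
\end{proof}

\section{Classification of two-dimensional preimages}\label{cla}

It remains to show that there is no further obstruction. A {\em polyhedral
function} is a maximum of finitely many affine functions. We write
$\psi'(x;w)$ for its directional derivative and $\partial\psi(x)$ for its
subdifferential.

\begin{definition}[descent families]
A {\sc descent family} for a nonempty compact set $X\subset\R^d$ is a finite
family $\Psi$ of nonnegative polyhedral functions such that their zero sets are
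nonempty and have union $X$, and such that for each $x\notin X$ there is $w$
with $\psi'(x;w)<0$ for all $\psi\in\Psi$.
\end{definition}

Such a set $X$ is a polyhedron; it is the weakly efficient set of $\Psi$ in the
sense of vector optimization. The mapping
$A(x)=\co\bigcup_{\psi\in\Psi}\partial\psi(x)$ takes finitely many values, and
$0\notin A(x)$ for $x\notin X$. So there is $c>0$ with
\begin{equation}\label{gap}
\dist(0,A(x))\ge c\quad\text{for all }x\notin X.
\end{equation}
Equivalently, for $x\notin X$ there is a unit vector $w$ with
$\psi'(x;w)\le-c$ for all $\psi\in\Psi$.

\begin{lemma}[descent families generate preimages]\label{generate}
If $X$ has a descent family, then $X=F^{-1}(0)$ for an admissible mapping $F$
whose graph is a finite union of convex polyhedra.
\end{lemma}

\begin{proof}
Put $F(x)=\co X-x-\Lambda A(x)$ with $\Lambda>0$. This mapping is upper
semicontinuous, and its graph has the stated form. Given
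$y=s-x-\Lambda\sum_\psi\theta_\psi\xi_\psi$ with $s\in\co X$, convex weights
$\theta_\psi$ and $\xi_\psi\in\partial\psi(x)$, take
$y'=s-x'-\Lambda\sum_\psi\theta_\psi\xi'_\psi$ with any
$\xi'_\psi\in\partial\psi(x')$. Monotonicity of subdifferentials shows that $F$
is admissible with $\ell=-1$. Since $0\in A(x)$ on $X$, we have
$X\subset F^{-1}(0)$.

For $s\in\co X$ and $\xi\in\partial\psi(x)$, comparison with a zero of $\psi$
gives $\langle\xi,x-s\rangle\ge\psi(x)-\|\xi\|\diam X$. The subgradients of
$\psi$ are bounded, and $\psi$ is coercive because its zero set is bounded.
Hence there is $\rho$, independent of $\Lambda$, such that
$\langle\xi,x-s\rangle>0$ whenever $\|x\|>\rho$, $\xi\in A(x)$ and
$s\in\co X$. The equation $s-x=\Lambda\xi$ thus forces $\|x\|\le\rho$. For
large $\Lambda$ it then forces $\|\xi\|<c$, and so $x\in X$ by \eqref{gap}.
\end{proof}

\begin{lemma}[attaching a cylinder]\label{cylinder}
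If $X\subset\R^d$ has a descent family and $Y\subset X$ is a compact
subpolyhedron, then $(X\times\{0\})\cup(Y\times[0,1])$ is PL homeomorphic to a
set that has a descent family.
\end{lemma}

\begin{proof}
Let $\Psi$ be a descent family for $X$. Triangulate $X$ so that $Y$ is a
subcomplex and each simplex $\sigma$ lies in the zero set of some
$\psi_\sigma\in\Psi$. Let $L$ be the set of nonempty simplices of $Y$, and let
$g_\sigma$ be the distance to $\sigma$ in the norm $\|\cdot\|_1$. A {\em flag}
is a nonempty subset $\kappa\subset L$ that is totally ordered by inclusion.
Fix $0<\eps<\frac12$ with $2\eps\sqrt d<c$ and put
\[f_\kappa=\psi_{\max\kappa}
+\sum_{\sigma\in\kappa}\eps^{\,d+1-\dim\sigma}g_\sigma.\]
This polyhedral function has the zero set $\min\kappa$. We record two
properties.
\begin{itemize}
\item[(i)] At $x\notin X$, all $\psi\in\Psi$ and all $f_\kappa$ have a common
direction of strict descent. This follows from \eqref{gap}, since the sum above
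is $2\eps\sqrt d$-Lipschitz.
\item[(ii)] If $\sigma\in L$ and $x\notin\sigma$, then all $f_\kappa$ with
$\sigma\in\kappa$ have a common direction of strict descent at $x$. Indeed, let
$x+w$ be a point of $\sigma$ nearest to $x$ in $\|\cdot\|_1$. The functions
$\psi_{\max\kappa}$ and $g_\tau$ with $\tau\supset\sigma$ vanish at $x+w$, so
their derivatives along $w$ are nonpositive. Moreover,
$g_\sigma'(x;w)=-\|w\|_1$. This term outweighs those of the proper faces of
$\sigma$ in $\kappa$, because $\eps+\eps^2+\dots<1$.
\end{itemize}

{\em The new family.} For $t\in\R^L$, and for $\kappa$ a flag or the empty set,
let
\[\chi_\kappa(t)=\sum_{\sigma\notin\kappa}t_\sigma^+
+\sum_{\sigma\in L}t_\sigma^-+\Big(\sum_{\sigma\in L}t_\sigma^+-1\Big)^+,
\qquad r^\pm=\max\{\pm r,0\}.\]
Its zero set is the simplex
$\Delta_\kappa=\co(\{0\}\cup\{e_\sigma:\sigma\in\kappa\})$, where the
$e_\sigma$ are the standard unit vectors. Consider the polyhedral functions
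$\psi(x)+\chi_\emptyset(t)$ for $\psi\in\Psi$ and $f_\kappa(x)+\chi_\kappa(t)$
for flags $\kappa$. The union of their zero sets is
\[X'=(X\times\{0\})\cup\bigcup_\kappa\,(\min\kappa)\times\Delta_\kappa.\]
At $(x,t)\notin X'$ they have a common direction of strict descent:
\begin{itemize}
\item If $x\notin X$, use (i) and keep $t$ fixed.
\item If some $t_\sigma<0$, use $(0,e_\sigma)$.
\item If $t\ge0$ and $\|t\|_1>1$, use $(0,-e_\sigma)$ for any $\sigma$ with
$t_\sigma>0$.
\item If $t_\sigma,t_\tau>0$ for incomparable $\sigma,\tau$, use
$(0,-e_\sigma-e_\tau)$. This works because no flag contains both.
\item Otherwise the support of $t$ is a flag, and $x$ is not in its smallest
element $\sigma$. Use $(\eta w,-e_\sigma)$ with $w$ from (ii) and small
$\eta>0$. If $\sigma\in\kappa$, then $f_\kappa$ strictly decreases and
$\chi_\kappa$ does not increase. If $\sigma\notin\kappa$, then the derivative
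of $\chi_\kappa$ is at most $-1$, and the other summand contributes $O(\eta)$.
\end{itemize}
Thus $X'$ has a descent family.

{\em The homeomorphism.} Let $\hat\sigma$ be the barycenter of $\sigma$, and
define on $X'$
\[\Phi(x,t)=\Big(\big(1-\tfrac s2\big)x+z,\ s\Big),\qquad
s=\|t\|_1,\quad z=\tfrac12\sum_\sigma t_\sigma\hat\sigma.\]
For $s=0$ this is the identity of $X$. Fix $s\in(0,1]$ and regard points of $X$
as their vectors of barycentric coordinates. By barycentric subdivision,
$t\mapsto z$ is a bijection from the nonnegative vectors of sum $s$ supported
on a flag onto the nonnegative vectors of sum $s/2$ supported on a simplex of
$Y$. The vertices of the smallest simplex in the support of $t$ are those at
which $z$ attains its maximum $m$. Hence $(x,t)\in X'$ means that $x$ is
supported on these vertices. For $p=(1-\frac s2)x+z$ this says that
$z_i=\min\{p_i,m\}$ for all $i$. Given $p\in Y$, the equation
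$\sum_i\min\{p_i,m\}=s/2$ has exactly one solution $m$, which determines $z$,
$t$ and $x$. So $\Phi$ is a continuous bijection, and thus a homeomorphism, of
$X'$ onto $(X\times\{0\})\cup(Y\times[0,1])$.

Finally, $X'$ is a complex of convex polytopes. Its cells are the simplices of
$X\times\{0\}$, the products $\tau\times\Delta_\kappa$ with $\tau$ a face of
$\min\kappa$, and the faces $\{s=1\}$ of these products. With
$\hat\kappa=\co\{\hat\sigma:\sigma\in\kappa\}$ we have
\[\Phi(\tau\times\Delta_\kappa)=\co\Big((\tau\times\{0\})\cup
\big(\tfrac12(\tau+\hat\kappa)\times\{1\}\big)\Big).\]
So $\Phi$ maps every cell onto a convex polytope and, being a homeomorphism,
matches their relative boundaries. Redefining $\Phi$ on the cells in order of
increasing dimension by coning from relative interior points gives a PL
homeomorphism.
\end{proof}

Combining these lemmas with Theorem~\ref{two}, we arrive at our main result.

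\begin{theorem}[classification]\label{main}
For a compact polyhedron $X$ of dimension at most two, the following are
equivalent.
\begin{itemize}
\item[\rm(a)] $X$ is homeomorphic to $F^{-1}(\bar y)$ for some $d$, some
$\bar y\in\R^d$ and some upper semicontinuous $\ell$-relaxed one-sided
Lipschitz mapping $F:\R^d\to\CC(\R^d)$ with $\ell<0$.
\item[\rm(b)] $X$ is collapsible.
\item[\rm(c)] $X$ is PL homeomorphic to a preimage under such a mapping whose
graph is a finite union of convex polyhedra.
\end{itemize}
The implication from {\rm(b)} to {\rm(c)} holds in every dimension.
\end{theorem}

\begin{proof}
Assume (a). By Theorem~\ref{two}, any triangulation of $X$ collapses to a
graph. Collapses preserve the homotopy type, so this graph is a tree by
\eqref{acyclic}. A tree collapses to a vertex, which proves (b).

Assume (b), and let $K_0\subset\dots\subset K_n$ be a reversed collapsing
sequence from a vertex to a triangulation of $X$. Each $|K_{j+1}|$ arises from
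$|K_j|$ by attaching a simplex along the union $Y_j$ of all but one of its
facets. Hence $|K_{j+1}|$ is PL homeomorphic to
$(|K_j|\times\{0\})\cup(Y_j\times[0,1])$. The set $\{0\}\subset\R$ has the
descent family $\{|\cdot|\}$. Induction with Lemma~\ref{cylinder}, followed by
Lemma~\ref{generate}, gives (c). Clearly (c) implies (a).
\end{proof}

\begin{example}\rm
The dunce hat \cite{Zee} and Bing's house with two rooms \cite{Bin} are
contractible two-dimensional polyhedra, hence absolute retracts, and they have
no free edges. Neither is homeomorphic to a preimage. By Theorem~\ref{two},
neither even embeds into a two-dimensional preimage. On the other hand, the
product of the dunce hat with $[0,1]$ is collapsible \cite{Zee} and so is
homeomorphic to a preimage. Thus the class of topological types of preimages is
not closed under retracts or direct factors.

Three segments with a common endpoint, and three triangles with a common edge,
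are collapsible and therefore occur as preimages. By Corollary~\ref{recip}
neither occurs for a continuous mapping, since removing the common endpoint
leaves three components, and removing an inner point of the common edge leaves
a set with two-dimensional first cohomology.
\end{example}

\section{Conclusions}\label{conc}

Preimages of relaxed one-sided Lipschitz mappings with negative constants carry
geodesics of bounded length. This gives a sharp bound on their path metric and
a topological restriction that contractibility does not detect. For polyhedra
of dimension at most two the restriction is exactly collapsibility. Since
compact semialgebraic sets are triangulable, Theorem~\ref{main} lists in
particular all topological types of preimages of dimension at most two under
semialgebraic admissible mappings.

Several questions are not settled here. In dimensions three and higher we have
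the sufficient condition of collapsibility and the necessary conditions of
Theorems~\ref{local} and~\ref{closed}, but we do not know whether every
polyhedral preimage is homeomorphic to a collapsible polyhedron. We have not
determined which of the polyhedra allowed by Corollary~\ref{recip} occur for
continuous mappings. Finally, Theorem~\ref{paths} is a global estimate, and it
remains to decide whether nearby points of a preimage are always joined by
short paths within it.

\end{document}
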